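\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[A reflected backward stochastic PDE]
{A reflected backward stochastic PDE for non-concave utility
maximization with continuous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

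\begin{abstract}
We study maximization of expected utility from nonnegative terminal
wealth in an incomplete market whose prices are continuous
semimartingales admitting an equivalent martingale measure. The utility
is any nondecreasing random function, integrable at each positive
wealth, whose maximal expected value is finite and grows sublinearly in
the initial capital. It need not be concave or continuous, and neither
regularity of the value function nor existence of an optimal strategy is
assumed. We prove that the value function is the smallest solution, in
the sense of distributions in the wealth variable, of the backward
stochastic PDE of Mania and Tevzadze with an additional reflection term.
This term is driven by the compensator of the last time at which prices
move and acts only where the value function is affine. It obeys an
explicit bound, which in every such market is attained for a suitable
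utility. For right-continuous utilities, a strategy is optimal if and
only if, in an averaged sense, it follows the forward equation and avoids
the reflection.

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification}: 91G10, 60H15,
60H30, 93E20.

\noindent{\bf Key words and phrases}: Backward stochastic partial
differential equation, non-concave utility, reflection, random horizon,
incomplete markets.
\end{abstract}

\maketitle

\section{Introduction}

An investor who trades assets with discounted price process $S$ faces the
problem
\begin{equation}\label{prob}
\text{to maximize}\quad EU(X_T)\quad\text{over all wealth processes}\quad
X=x+\int_0^\cdot\pi_s\,dS_s\ge0 .
\end{equation}
The objective function $U$ may depend on $\omega$. It is often not
concave: examples are the probability of reaching a goal, S-shaped
preferences, and the utility of a manager paid in options. Dynamic
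programming describes \eqref{prob} through the value function
\begin{equation}\label{val}
V(t,x)=\esssup_\pi E\Big[U\Big(x+\int_t^T\pi_s\,dS_s\Big)\Big|\F_t\Big].
\end{equation}

Let $S=S_0+M+\int d\la M\ra\lambda$ be continuous. In this introduction
we write the formulas for a single asset. Mania and Tevzadze
\cite[Theorem 3.1]{MT} showed that $V$ solves the backward stochastic
partial differential equation (BSPDE)
\begin{equation}\label{mt}
V(t,x)=V(0,x)+\frac12\int_0^t\frac{(\vp_x+\lambda V_x)^2}{V_{xx}}(s,x)\,
d\la M\ra_s+\int_0^t\vp(s,x)\,dM_s+m(t,x),
\end{equation}
where $V(T,x)=U(x)$ and $m(\cdot,x)$ is a local martingale orthogonal to
$M$. They also showed that a wealth process $X$ is optimal exactly when
$V(t,X_t)$ is of class $D$ and
\begin{equation}\label{fwd}
dX_t=\theta(t,X_t)\,dS_t,\qquad \theta=-\frac{\vp_x+\lambda V_x}{V_{xx}}.
\end{equation}
Their theorem assumes that $U$ is smooth and strictly concave, that
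optimal wealth processes exist and depend continuously on the initial
data, and that $V$ itself is regular enough for the It\^o--Ventzell
formula.

Other work on this equation and on the regularity it needs retains
concavity. Kramkov and S\^{\i}rbu \cite{KSi} proved that $V(0,\cdot)$ is
twice differentiable when relative risk aversion is bounded away from
zero and infinity. The hypotheses of \cite{MT} were verified in
\cite{MT2} for a class of utilities on the real line in complete markets.
A forward-backward system for the optimizer was derived in \cite{HHIRZ}.
For general stochastic Bellman equations on a Brownian filtration, Qiu
\cite{Q} identifies the value function as the unique viscosity solution.
There the growth of the coefficients is bounded uniformly in the control,
which excludes the arbitrarily large positions allowed in \eqref{prob}.

Non-concave problems are usually solved by replacing $U$ with its concave
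envelope. See Reichlin \cite{R} for a single pricing measure, Bichuch and
Sturm \cite{BS} for incomplete markets in which the dual optimizer has a
continuous law, and Liu, Schied and Shen \cite{LSS} for the dynamic
problem in the Black--Scholes model. This reduction is not always
possible. Dehm, Nguyen and Stadje \cite{DNS} showed that it can fail when
trading stops at an independent random time.

Our aim is to find the equation for $V$ when $U$ is only nondecreasing.
We work with an arbitrary filtration and any continuous $S$ that has an
equivalent martingale measure. We assume that $U(x)$ is integrable for
$x>0$, and that the value of \eqref{prob} is finite and is $o(x)$ as
$x\to\infty$.

In this generality \eqref{mt} is false. The correction is governed by the
last time $\zeta$ at which prices move, which need not be a stopping
time. Let $\Lambda$ be its compensator, and let $G(t,x)$ be the
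predictable field with $G(\zeta,x)=E[U(x+)|\F_{\zeta-}]$. The function
$V(t-,\cdot)$ turns out to be concave at almost all times for
$d\la M\ra$ and for $d\Lambda$. Theorem \ref{main} states that $V$ is the
smallest solution, in the sense of distributions in $x$, of
\begin{equation}\label{new}
\begin{split}
V(t,x)=V(0,x)&+\frac12\int_0^t\frac{(\vp_x+\lambda V_x)^2}{V_{xx}}(s,x)\,
d\la M\ra_s-\int_0^t r(s,x)\,d\Lambda_s\\
&+\int_0^t\vp(s,x)\,dM_s+m(t,x),\qquad 0\le r\le \I G-G,
\end{split}
\end{equation}
with $V(T,x)=U(x)$. Here $\I G(t,\cdot)$ is the chord of $G(t,\cdot)$ on
each bounded maximal interval where $V(t-,\cdot)$ is affine, and equals
$G(t,\cdot)$ elsewhere. The main content of the theorem is the form of
the reflection term and its upper bound. In particular $r$ vanishes at
every point near which $V(t-,\cdot)$ is not affine. For concave $U$ it
vanishes identically, and \eqref{new} reduces to \eqref{mt}.

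Theorem \ref{strat} gives, for right-continuous $U$, an exact formula for
the expected utility lost by any strategy. It replaces the criterion
\eqref{fwd} and needs no class $D$ condition. In Section 4 we show that
the bound in \eqref{new} is attained in every market for a suitable $U$.
If $\zeta>0$, then \eqref{mt} holds before $\zeta$ for all our utilities
if and only if $\zeta$ is a predictable stopping time. We claim neither
classical differentiability of $V$ nor uniqueness of solutions. Examples
in Section 4 show that uniqueness can fail and that the growth condition
cannot be dropped. Section 5 treats a diffusion model with a random
horizon.

The proof uses neither duality nor optimal strategies. We start nearly
optimal wealth processes from a fine grid of capitals and let them merge
when they meet. Convex combinations of neighbors then fill the space
between them. The utility lost along these combinations controls the
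defect in \eqref{mt}, and monotonicity of $U$ makes the sum of the losses
telescope.

Several ingredients have precedents. A random horizon is turned into a
running reward in \cite{BP}, and the value function is split according to
whether the horizon has passed in \cite{DNS}. Monotone flows of optimal
wealth are central in El Karoui and Mrad \cite{EM}. Bellman equations
with a convexity constraint arise in the control of martingales, see
Cardaliaguet and Rainer \cite{CR}. The bound on $r$ is an analogue of the
Lewy--Stampacchia inequality for obstacle problems \cite{LS}. An
It\^o--Ventzell formula for distributions is due to Krylov \cite{Kr}; we
prove the version that we need.

\section{Basic assumptions and auxiliary facts}

Let $S$ be an $R^d$-valued continuous semimartingale on a filtered
probability space $(\Omega,\F_T,(\F_t)_{t\le T},P)$ satisfying the usual
conditions. Throughout, we assume that $S$ is a local martingale under
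some $Q\sim P$. Then $S=S_0+M+\int d\la M\ra\lambda$, where $M$ is a
continuous local martingale and $\int_0^T\lambda'd\la M\ra\lambda<\infty$.
Put
$$
K=\operatorname{tr}\la M\ra,\qquad d\la M\ra=\nu\,dK,\qquad
|p|_\nu^2=p'\nu p .
$$
Stopping times take values in $[0,T]$, and $\inf\emptyset=T$. We write
$z=(\omega,t)$, and $\mu^A$ denotes the Dol\'eans measure of a process
$A$ on the predictable $\sigma$-field. Let $\D=C_c^\infty(0,\infty)$. For
a function, measure or distribution $F$ in the variable $x$, its action
on a test function $f$ is written $F(f)$. We use \cite{DM} for the
general theory of processes.

A \emph{wealth process} on $[\sigma,\tau]$ has the form
$X=X_\sigma+\int_\sigma^\cdot\pi\,dS$, with $X_\sigma$ measurable for
$\F_\sigma$ and $\pi$ predictable and $S$-integrable. It is
\emph{confined} if on $\{\sigma<\tau\}$ it stays in a nonrandom compact
subset of $(0,\infty)$. Let $\X(\sigma,\eta)$ be the set of nonnegative
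wealth processes on $[\sigma,T]$ with $X_\sigma=\eta$. The supremum in
\eqref{val} is taken over $\X(t,x)$. Put
$$
v(x)=\sup_{X\in\X(0,x)}EU(X_T),
$$
where the expectation is $-\infty$ if $EU^-(X_T)=\infty$. We assume:

\smallskip
{\bf B1)} $U:\Omega\times[0,\infty)\to[-\infty,\infty)$ is measurable and
nondecreasing in $x$, and $E|U(x)|<\infty$ for all $x>0$;

{\bf B2)} $v(x)<\infty$ for all $x>0$, and $v(x)/x\to0$ as $x\to\infty$.

\begin{rem}
Condition B2) holds if $U$ is bounded above by an integrable random
variable. For a deterministic concave utility satisfying the Inada
conditions, it follows from finiteness of the dual value function. Hence
it also follows from $v<\infty$ and asymptotic elasticity less than one
\cite{KS1,KS2}. These are the sufficient conditions for existence of an
optimizer quoted in \cite{MT}. Under B1), condition B2) passes from a
utility to any smaller one.
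\end{rem}

\emph{The last trading time.} Define
$$
\zeta=\inf\{t:K_t=K_T\},\qquad
\Gamma=\{(\omega,t):\ t>0,\ K_s<K_t\text{ for all }s<t\}.
$$
All wealth processes are constant after $\zeta$. The set $\Gamma$ is
predictable, lies in $(0,\zeta]$, carries $dK$, and contains $\zeta$ when
$\zeta>0$. So it also carries the dual predictable projection $\Lambda$
of $\one_{\{0<\zeta\le t\}}$.

Let $G(\cdot,x)$ be the density with respect to $\mu^\Lambda$ of the
measure $h\mapsto E[h_\zeta U(x+)\one_{\{\zeta>0\}}]$ on the predictable
$\sigma$-field. We choose it nondecreasing and right-continuous in $x$.
If $h$ is a bounded predictable field vanishing for $x$ outside a compact
subset of $(0,\infty)$, then
\begin{equation}\label{G}
E\Big[\one_{\{\zeta>0\}}\int h(\zeta,x)U(x)\,dx\Big]
=E\int_0^T\!\!\int h(t,x)G(t,x)\,dx\,d\Lambda_t .
\end{equation}

Let $V^\dagger(\cdot,x)$ and $V^\dagger(f)$ be the RCLL optional
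projections of $U(x)\one_{\{\zeta\le t\}}$ and
$U(f)\one_{\{\zeta\le t\}}$. Their left limits are the predictable
projections of $U(x)\one_{\{\zeta<t\}}$ and $U(f)\one_{\{\zeta<t\}}$, and
therefore vanish on $\Gamma$. By \eqref{G},
\begin{equation}\label{dag}
V^\dagger(f)-\int_0^\cdot G_s(f)\,d\Lambda_s
\end{equation}
is a martingale. It is orthogonal to $M$. Indeed, by the occupation time
formula the bracket of its continuous part does not charge
$\{V^\dagger_-(f)=0\}$, and this set contains $\Gamma$.

We call $Y(t,x)=Y^\circ(t,x)+V^\dagger(t,x)$, $x>0$, a field of
\emph{class $\V$} if:

\smallskip
C1) $Y^\circ$ is adapted, finite, RCLL in $t$, and concave and
nondecreasing in $x$;

C2) for each $x$ the process $Y(\cdot,x)$ is a supermartingale with
$Y(T,x)=U(x)$.
\smallskip

\noindent
By concavity, one-sided limits of $Y^\circ$ in $t$ are locally uniform in
$x$. On $\Gamma$ we have $Y(t-,x)=Y^\circ(t-,x)$. For the value function,
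C1) and C2) are not assumptions. Proposition \ref{opt} of the Appendix
shows that $V\in\V$, with
\begin{equation}\label{W}
V^\circ(t,x)=W(t,x):=\esssup_{X\in\X(t,x)}
E[U(X_T)\one_{\{\zeta>t\}}|\F_t].
\end{equation}

Let $Y\in\V$, and let $f$ be bounded with compact support in
$(0,\infty)$. The process $Y(f)=Y^\circ(f)+V^\dagger(f)$ is a
supermartingale if $f\ge0$. The Doob--Meyer and
Galtchouk--Kunita--Watanabe decompositions give
\begin{equation}\label{dec}
Y_t(f)=Y_0(f)-B_t(f)+\int_0^t\vp_s(f)\,dM_s+m_t(f).
\end{equation}
Here $B(f)$ is predictable, of integrable variation, and increasing if
$f\ge0$. The local martingale $m(f)$ is orthogonal to $M$, and we take
$\vp(f)$ in the range of $\nu$.

Fix a finite measure $\mu$ on the predictable subsets of
$\Omega\times(0,T]$ which dominates $\mu^K$, $\mu^\Lambda$ and all
$\mu^{B(f)}$. This is possible because it is enough to consider the
indicators $f$ of the intervals $[1/n,n]$. Put
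$$
\kappa=\frac{d\mu^K}{d\mu},\qquad
\gamma_z(x)=G(z,x)\frac{d\mu^\Lambda}{d\mu}(z).
$$

\begin{lem}\label{ker}
There are nonnegative Radon measures $B_z$ and $R^d$-valued distributions
$\vp_z$ on $(0,\infty)$, predictable in $z$, such that for each $f\in\D$
we have $d\mu^{B(f)}=B_z(f)\,d\mu$, and $z\mapsto\vp_z(f)$ is a version
of $\vp(f)$.
\end{lem}

\begin{proof}
Fix $0<a<b$, and let $T_k$ be the first time at which
$|Y^\circ(t,a/2)|+|Y^\circ(t,2b)|+K_t>k$. Almost surely $T_k=T$ for large
$k$. By optional sampling and monotonicity in $x$, the supremum of
$|Y^\circ|$ over $[0,T_k]\times[a/2,2b]$ is integrable.

By \eqref{dag} the martingale part of $Y^\circ(f)$ is
$$
N(f)=Y^\circ(f)-Y^\circ_0(f)+B(f)+\int G(f)\,d\Lambda,
$$
and its integrand with respect to $M$ is $\vp(f)$. Also
$EB_T(f)\le E[Y_0(f)-U(f)]$ for $f\ge0$. With Davis' inequality we get,
for $f$ supported in $[a/2,2b]$,
\begin{equation}\label{H1}
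E\int_0^T|dB(f)|+E[N(f)]_{T_k}^{1/2}+E\int_0^{T_k}|\vp(f)|_\nu\,dK
\le C_k\|f\|_\infty .
\end{equation}

Let $e_n$, $n\ge1$, be the trigonometric system on $[0,3b]$, multiplied
by a smooth cutoff that equals $1$ on $[a,b]$ and is supported in
$[a/2,2b]$. Every $f\in\D$ supported in $[a,b]$ is a uniformly convergent
series $\sum c_n(f)e_n$ with $|c_n(f)|\le Cn^{-2}\|f\|_{C^2}$. Put
$$
B_z(f)=\sum_n c_n(f)\frac{d\mu^{B(e_n)}}{d\mu}(z),\qquad
\vp_z(f)=\sum_n c_n(f)\vp(e_n)(z).
$$
By \eqref{H1} these series define distributions on $(a,b)$, for
$\mu$-almost all and $\mu^K$-almost all $z$ respectively, and they are
versions of the required processes. Testing with countably many $f$ shows
that $B_z$ is nonnegative, hence a measure, and that the definitions are
consistent as $(a,b)\uparrow(0,\infty)$.
\end{proof}

We shall use the measure $u$ and the distribution $\psi$ given by
$$
u_t=-Y^\circ_{xx}(t-,\cdot)\ge0,\qquad
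\psi_t=\partial_x\vp_t+\lambda_tY^\circ_x(t-,\cdot).
$$

\emph{An It\^o--Ventzell formula.} The \emph{loss} of a confined wealth
process is
$$
\ell^Y(X;\sigma,\tau)=E\big[Y^\circ(\sigma,X_\sigma)-Y^\circ(\tau,X_\tau)
-U(X_\zeta)\one_{\{\sigma<\zeta\le\tau\}}\big].
$$
It is additive over consecutive stochastic intervals. For a function $w$
on $(0,1)$ and an interval $J=[p,q]$ of length $|J|>0$, put
$w_J(x)=|J|^{-1}w((x-p)/|J|)$ on $(p,q)$ and $w_J=0$ elsewhere.

\begin{prop}\label{IV}
Let $Y\in\V$ and $w\in C_c^\infty(0,1)$. Let $X^0<X^1$ be confined wealth
processes on $[\sigma,\tau]$ with strategies $\pi^0,\pi^1$. Put
$X^s=(1-s)X^0+sX^1$ and $J_t=[X^0_t,X^1_t]$, and let $\pi_t(\cdot)$ be
the affine function with $\pi_t(X^j_t)=\pi^j_t$, $j=0,1$. There are
increasing stopping times $\tau_k\in[\sigma,\tau]$, almost surely equal
to $\tau$ for large $k$, such that for all stopping times
$\sigma\le\sigma'\le\tau'\le\tau_k$
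\begin{equation}\label{iv}
\int_0^1w(s)\ell^Y(X^s;\sigma',\tau')\,ds
=\int_{(\sigma',\tau']}\Big\{B_z(w_J)-\kappa\,\psi_z(w_J\nu\pi)
+\frac\kappa2\,u_z(w_J|\pi|_\nu^2)\Big\}d\mu .
\end{equation}
\end{prop}

\begin{proof}
Choose $(a,b)$ containing the values of $X^0$ and $X^1$, and keep the
notation of the last proof. Let $\tau_k$ be the minimum of $\tau$ and the
first $t\ge\sigma$ at which
$$
t\ge T_k,\quad\text{or}\quad |J_t|\le1/k,\quad\text{or}\quad
\int_\sigma^t(|\pi^0|_\nu^2+|\pi^1|_\nu^2+|\lambda|_\nu^2)\,dK\ge k.
$$
We have
$$
\Phi_t:=\int_0^1w(s)Y^\circ(t,X^s_t)\,ds
=\sum_nc_n(w_{J_t})\,Y^\circ_t(e_n).
$$
The functions $(p,q)\mapsto c_n(w_{[p,q]})$ and their first two
derivatives are $O(n^{-2})$, uniformly for $q-p\ge1/k$. Apply It\^o's
formula to each product on $[\sigma,\tau_k]$. By \eqref{H1} and the
Kunita--Watanabe inequality, the martingale parts are summable in
$\mathcal H^1$ and the finite variation parts are summable in expected
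variation.

For any distribution $F$, differentiating $F(w_{[p,q]})$ in $p$ replaces
$F$ by $F_x$ and $w(s)$ by $(1-s)w(s)$. Differentiating in $q$ does the
same with $sw(s)$. Summing the finite variation parts, we find that the
drift of $\Phi$ has $\mu$-density
$$
-B_z(w_J)-\gamma_z(w_J)
+\kappa\big(\partial_x\vp_z+\lambda Y^\circ_x\big)(w_J\nu\pi)
+\frac\kappa2\,Y^\circ_{xx}(w_J|\pi|^2_\nu),
$$
where $Y^\circ$ is evaluated at $t-$. Take expectations. By \eqref{G} the
term with $\gamma$ cancels the term with $U$ in the loss.
\end{proof}

\section{The reflected BSPDE for the value function}

Let $F$ be concave on $(0,\infty)$. A point of the support of $F''$ is
called a \emph{vertex} of $F$. A connected component $(p,q)$,
$0\le p<q\le\infty$, of the complement of this support is called a
\emph{gap}. Thus the gaps are the maximal open intervals on which $F$ is
affine.

For a nondecreasing right-continuous function $g$ we define $\I_Fg$ as
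follows. At the vertices and on an unbounded gap it equals $g$. On a
bounded gap $(p,q)$ it is the affine function with end values $g(p)$ and
$g(q)$. Here $g(0):=g(0+)$, and if $p=0$ and this value is $-\infty$,
then $\I_Fg=-\infty$ on the gap.

\begin{dfn}\label{sol}
A field $Y\in\V$ \emph{solves the reflected BSPDE} \eqref{new} if there
are predictable fields $\theta(t,x)$ and $r(t,x)$ such that the terms of
\eqref{dec} satisfy:

(i) $\nu_t\psi_t=\nu_t\theta(t,\cdot)\,u_t$ as distributions,
$\mu^K$-a.e.;

(ii) for all $f\in\D$,
$$
B_t(f)=\frac12\int_0^t\!\!\int f(x)|\theta(s,x)|_\nu^2\,u_s(dx)\,dK_s
+\int_0^t\!\!\int f(x)r(s,x)\,dx\,d\Lambda_s ;
$$

(iii) $\mu^\Lambda\otimes dx$-a.e.,
\begin{equation}\label{ls}
0\le r(t,\cdot)\le\I_{Y^\circ(t-,\cdot)}G(t,\cdot)-G(t,\cdot).
\end{equation}
\end{dfn}

\begin{rem}
Suppose that $Y^\circ$ is twice continuously differentiable with
$Y^\circ_{xx}<0$. Then there are no gaps, so $r=0$. Condition (i) says
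that $\theta$ is the field in \eqref{fwd}, and (ii) gives the drift in
\eqref{mt}.
\end{rem}

From now on B1) and B2) are in force. Unless stated otherwise,
$B,\vp,u,\psi,\mu$ and $\ell=\ell^V$ refer to the value function. By
Proposition \ref{opt}, losses are nonnegative. We begin with an
inequality for the drift.

\begin{prop}\label{ineq}
There is a predictable field $\theta$ satisfying {\rm(i)} such that
$$
R_z:=B_z-\frac\kappa2|\theta|_\nu^2\,u_z
$$
is a nonnegative measure for $\mu$-almost all $z$. Moreover, for $X^0$,
$X^1$ and $w\ge0$ as in Proposition \ref{IV},
\begin{equation}\label{loss}
\int_0^1w(s)\ell(X^s;\sigma,\tau)\,ds
=\int_{(\sigma,\tau]}\Big\{R_z(w_J)
+\frac\kappa2\,u_z\big(w_J|\pi-\theta|^2_\nu\big)\Big\}d\mu .
\end{equation}
\end{prop}

\begin{proof}
Take a rational vector $p$ and rationals $c_0<c_1$, and put
$X^j=c_j+p'S$. The set $\{X^0>0,\ t>0\}$ is covered by countably many
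stochastic intervals on which $X^0$ and $X^1$ are confined. Losses are
nonnegative on all their subintervals. So for $w\ge0$ the integrand in
\eqref{iv} is nonnegative $\mu$-a.e.\ on this set.

Let $w$ run through a countable dense set of nonnegative test functions.
By continuity of distributions we conclude that, for $\mu$-almost all $z$
and all $p\in R^d$,
$$
B_z-\kappa\,p'\nu\psi_z+\frac\kappa2|p|_\nu^2\,u_z\ge0 .
$$
Hence $\nu\psi_z$ is a vector measure where $\kappa>0$. Take densities
with respect to $B_z+u_z+|\nu\psi_z|$ and minimize pointwise in $p$. This
shows that $\nu\psi_z=\nu\theta u_z$ for some $\theta$, and that
$R_z\ge0$. As a density of one kernel with respect to another, $\theta$
can be chosen jointly measurable.

Completing the square in \eqref{iv} gives \eqref{loss} on
$[\sigma,\tau_k]$. Now let $k\to\infty$. On the right we use monotone
convergence, and on the left the fact that $W(\cdot,x)$ is of class $D$.
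\end{proof}

It remains to identify $R$. For $J=[p,q]$ and $s\in[0,1]$ put
$$
D^s(F,J)=F((1-s)p+sq)-(1-s)F(p)-sF(q).
$$
If $F$ is concave and $p<q$, then
\begin{equation}\label{conc}
0\le D^s(F,J)\le|J|\,\big(F'(p+)-F'(q-)\big),
\end{equation}
and $D^{1/2}(F,J)=0$ only if $F$ is affine on $J$. Since $U$ is
nondecreasing,
\begin{equation}\label{mono}
-D^s(U,J)\le s\,\big(U(q)-U(p)\big).
\end{equation}

Let $\beta^x$ be the increasing process in the Doob--Meyer decomposition
of $V(\cdot,x)$. The loss of the constant wealth $x$ on $[\sigma,\tau]$
equals $E(\beta^x_\tau-\beta^x_\sigma)$. Given $0<a<b$, put
$$
C_s(\sigma,\tau)=sE\big[(U(b)-U(a))\one_{\{\sigma<\zeta\le\tau\}}\big]
+(1-s)E(\beta^a_\tau-\beta^a_\sigma)+sE(\beta^b_\tau-\beta^b_\sigma).
$$
This quantity is finite, affine in $s$, and additive over consecutive
intervals. The next lemma is the main estimate of the paper.

\begin{lem}\label{part}
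Let $0<a<b$ and $\delta>0$, and let $\sigma\le\tau$ be stopping times.
For $z\in(\sigma,\tau]$ there is a subdivision $\J_z$ of $[a,b]$ into
finitely many nondegenerate closed intervals, predictable in $z$, with
the following properties.

{\rm a)} $D^{1/2}(W(t-,\cdot),J)\le\delta$ for all $J\in\J_z$.

{\rm b)} For $\mu$-almost all $z$, the measure $R_z$ does not charge the
endpoints of these intervals.

{\rm c)} For every continuous probability density $w$ on $(0,1)$, with
mean $\bar w$,
\begin{equation}\label{key}
\int_{(\sigma,\tau]}\sum_{J\in\J_z}R_z(w_J)\,d\mu
\le\delta+C_{\bar w}(\sigma,\tau).
\end{equation}
If the interval containing $a$ is omitted from the sum, then the term
with $\beta^a$ can be omitted from $C_{\bar w}$. The same holds for $b$.
\end{lem}

\begin{proof}
\emph{One step.} Fix a stopping time $\sigma'\in[\sigma,\tau]$ and
$\eps>0$. Let $a=x_0<\dots<x_N=b$ be a uniform grid. By \eqref{conc},
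$$
\sum_iD^s\big(W(\sigma',\cdot),[x_{i-1},x_i]\big)
\le\frac{b-a}N\cdot\frac{W(\sigma',a)-W(\sigma',a/2)}{a/2}.
$$
Choose $N$ so that the right side has expectation at most $\eps$. For
$0<i<N$, Proposition \ref{opt}\,c) gives $\tilde X^i\in\X(\sigma',x_i)$
whose loss until it leaves $(a,b)$ is at most $\eps/N^2$.

Put $X^0\equiv a$ and $X^N\equiv b$, and define $X^i$ inductively for
$0<i<N$. It follows $\tilde X^i$ until it meets $X^{i-1}$ or $b$. From
then on it follows $X^{i-1}$ or stays at $b$, respectively. These are
wealth processes with $a=X^0\le X^1\le\dots\le X^N=b$. They are absorbed
at $a$ and $b$, and neighbors that have met stay together. Losses are
additive and nonnegative, so by induction the loss of $X^i$ before
absorption is at most $i\eps/N^2\le\eps/N$.

Let $J^i_t=[X^{i-1}_t,X^i_t]$ and $X^{i,s}=(1-s)X^{i-1}+sX^i$. Put
$$
\tau'=\tau\wedge\inf\big\{t\ge\sigma':\
\max_iD^{1/2}(W(t,\cdot),J^i_t)>\delta\big\},\qquad
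\tau_i=\tau'\wedge\inf\{t\ge\sigma':|J^i_t|=0\}.
$$
By the definition of the loss,
\begin{align*}
\ell(X^{i,s};\sigma',\tau_i)+ED^s(W(\tau_i,\cdot),J^i_{\tau_i})
={}&(1-s)\ell(X^{i-1};\sigma',\tau_i)+s\,\ell(X^i;\sigma',\tau_i)\\
&+ED^s(W(\sigma',\cdot),J^i_{\sigma'})
-E\big[D^s(U,J^i_\zeta)\one_{\{\sigma'<\zeta\le\tau_i\}}\big].
\end{align*}

We sum this identity over $i$. The terms at $\sigma'$ contribute at most
$\eps$, and so do the losses before absorption. By \eqref{mono} and the
ordering of the $X^i$, the terms with $U$ contribute at most
$sE[(U(b)-U(a))\one_{\{\sigma'<\zeta\le\tau'\}}]$.

Consider the losses after absorption. Before $\tau_i$ the lower endpoint
$X^{i-1}$ can be absorbed only at $a$. If $h_i$ is the time at which
$X^i$ reaches $a$, the periods
$(h_{i-1},\tau_i]\subset(h_{i-1},h_i]$ are disjoint. So these losses
contribute at most $(1-s)E(\beta^a_{\tau'}-\beta^a_{\sigma'})$. In the
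same way the upper endpoints contribute at most
$sE(\beta^b_{\tau'}-\beta^b_{\sigma'})$. Thus
\begin{equation}\label{step}
\sum_i\ell(X^{i,s};\sigma',\tau_i)
+E\sum_iD^s(W(\tau_i,\cdot),J^i_{\tau_i})\le2\eps+C_s(\sigma',\tau').
\end{equation}
All terms on the left are nonnegative. We draw two conclusions.

First, on $\{\tau'<\tau\}$ right-continuity gives an $i$ with
$D^{1/2}(W(\tau',\cdot),J^i_{\tau'})\ge\delta$, and then $\tau_i=\tau'$.
Hence
\begin{equation}\label{count}
\delta\,P(\tau'<\tau)\le2\eps+C_{1/2}(\sigma',\tau').
\end{equation}

Second, apply \eqref{loss} to $X^{i-1},X^i$, stopped at $\tau_i$ or when
$|J^i|\le1/n$, and let $n\to\infty$. Approximate $w$ from below by test
functions. Integrating \eqref{step} against $w$, we get
\begin{equation}\label{onestep}
\int_{(\sigma',\tau']}\ \sum_{i:\,|J^i|>0}R_z(w_{J^i})\,d\mu
\le2\eps+C_{\bar w}(\sigma',\tau').
\end{equation}
If we replace $\tau_i$ by $\tau_i\wedge h_{i-1}$, the term with $\beta^a$
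disappears from \eqref{step}. The argument then still counts every $J^i$
that does not contain $a$. The endpoint $b$ is treated likewise.

\emph{Iteration.} Put $\sigma_0=\sigma$. For $k\ge1$ perform the step
with $\sigma'=\sigma_{k-1}$ and $\eps=\delta2^{-k-1}$, and put
$\sigma_k=\tau'$. By \eqref{count},
$$
\delta\sum_{k\ge1}P(\sigma_k<\tau)\le\delta+C_{1/2}(\sigma,\tau)<\infty .
$$
So almost surely $\sigma_k=\tau$ for large $k$. On
$(\sigma_{k-1},\sigma_k]$ let $\J_z$ consist of the nondegenerate
intervals $J^i_t$ of step $k$. Property a) follows from the definition of
$\tau'$ by taking left limits. Property c) is the sum of the inequalities
\eqref{onestep}.

For b), let $X$ be one of the countably many processes $X^i$ used above.
Apply \eqref{loss} to $X-\eta$ and $X+\eta$, with $0<\eta<a/2$ and
$w(1/2)>0$. The left side is bounded uniformly in $\eta$. The right side
is at least $w(1/2)(2\eta)^{-1}\int R_z(\{X_t\})\,d\mu$, where the
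integral is over the time interval of the step. Hence this integral is
zero.
\end{proof}

\begin{thm}\label{main}
Let $S$ be continuous and admit an equivalent local martingale measure,
and let $U$ satisfy {\rm B1)} and {\rm B2)}. Then the value function $V$
solves the reflected BSPDE in the sense of Definition \ref{sol}. Every
solution $Y$ satisfies $Y\ge V$.
\end{thm}

\begin{proof}
Vertices and gaps at $z=(\omega,t)$ are those of $W(t-,\cdot)$. Let
$\mathcal Q$ be a countable dense set of continuity points of
$x\mapsto EU(x)$ in $(0,\infty)$. For $x\in\mathcal Q$ we have
$U(x)=U(x+)$ a.s. All assertions below about a fixed $z$ hold outside one
$\mu$-null set.

\emph{Step 1: $R_z$ does not charge the set of vertices.}
Apply Lemma \ref{part} on $[0,T]$ with $\delta=1/n$ and the arcsine
density $w(s)=c\,(s(1-s))^{-1/2}$. Put
$$
k_n(z,x)=w_J(x)=c\,\big((x-p)(q-x)\big)^{-1/2}
\quad\text{for }x\in(p,q),\ J=[p,q]\in\J_z,
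$$
and $k_n=\infty$ at the endpoints. By b) and c), the integrals
$\iint k_n\,dR_z\,d\mu$ are bounded in $n$.

If $x\in(a,b)$ is a vertex, then $k_n(z,x)\to\infty$. Otherwise, along a
subsequence the intervals containing $x$ would converge to an interval
with $x$ in its interior. By a), $W(t-,\cdot)$ would be affine on that
interval, which is impossible. Fatou's lemma now gives the claim on
$(a,b)$, and hence on $(0,\infty)$.

\emph{Step 2: on each gap, $R_z+\gamma_z\,dx$ has a convex density
$g_z$.} Let $0\le f\in\D$. The special semimartingale
$\eta_t=-W_t(f'')$ is nonnegative, and $\eta_{t-}=u_t(f)$. By the
Meyer--Tanaka formula, $\int\one_{\{\eta_-=0\}}d\eta$ is increasing.
Hence so is its predictable finite variation part. By \eqref{dag} and
\eqref{dec} this means that
$$
B_z(f'')+\gamma_z(f'')\ge0\qquad\mu\text{-a.e. on }\{u_z(f)=0\}.
$$
For each rational interval, apply this to a countable dense set of
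nonnegative test functions supported in it. Since $B_z=R_z$ on gaps, the
claim follows.

By Steps 1 and 2, $R_z=\rho_z(x)\,dx$, where $\rho_z=0$ at vertices and
$\rho_z=g_z-\gamma_z\ge0$ on gaps. Since $g_z$ is convex and $\gamma_z$
is monotone, $\rho_z$ has limits in $[0,\infty]$ at the finite ends of
each gap.

\emph{Step 3: for each gap $(p,q)$,}
\begin{equation}\label{edges}
g_z(q-)\le\gamma_z(q)\ \text{ if }q<\infty,\qquad
g_z(p+)=\gamma_z(p)\ \text{ if }p>0 .
\end{equation}
Fix $a<b$ in $\mathcal Q$. Let $\Theta$ be the set of $z$ for which $a$
lies in a gap $(p,q)$ with $q<b$. On $\Theta$ let $\iota(z)$ be the
essential infimum of $\rho_z$ over $(a,q)$. Both $\Theta$ and $\iota$ are
predictable, since they are determined by the values of $u_z$ and $R_z$
on rational intervals.

Apply Lemma \ref{part} on an arbitrary $[\sigma,\tau]$, with $\delta=1/n$
and a density $w\in C_c^\infty(1-\alpha,1)$. Let $J_n=[a,q_n]$ be the
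first interval of the subdivision. For $z\in\Theta$, property a) gives
$\limsup q_n\le q$, because $q$ is a vertex. So for large $n$ the
interval $J_n$ does not contain $b$, and $w_{J_n}$ is supported in
$(a,q)$. Then $R_z(w_{J_n})\ge\iota(z)$. Fatou's lemma and \eqref{key},
with the interval containing $b$ omitted, give
$$
\int_{(\sigma,\tau]\cap\Theta}\iota\,d\mu
\le\int_{(\sigma,\tau]}\big(\gamma_z(b)-\gamma_z(a)\big)d\mu
+\alpha E\beta^a_T .
$$
Let $\alpha\to0$. As $\sigma$ and $\tau$ are arbitrary, we obtain
$\iota\le\gamma(b)-\gamma(a)$ a.e.\ on $\Theta$. For a given gap, let
$a\uparrow q$ and $b\downarrow q$ in $\mathcal Q$. This yields
$\rho_z(q-)\le\gamma_z(q)-\gamma_z(q-)$, which is the first relation in
\eqref{edges}.

Next let $\Theta'$ be the set where $b$ lies in a gap $(p,q)$ with $p>a$,
and let $\iota'$ be the essential infimum of $\rho_z$ over $(p,b)$.
Repeat the argument on $[0,T]$ with the last interval of the subdivision
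and $w\in C_c^\infty(0,\alpha)$, omitting the interval containing $a$.
Now $\bar w\le\alpha$, so
$$
\int_{\Theta'}\iota'\,d\mu\le\alpha\,E\big[U(b)-U(a)+\beta^b_T\big].
$$
Hence $\iota'=0$ a.e.\ on $\Theta'$. Letting $b\downarrow p$ gives
$\rho_z(p+)=0$, which is the second relation.

\emph{Step 4: if there is a gap $(0,q)$, then $g_z(0+)=\gamma_z(0+)$, and
this value is finite.} Let $\Theta_0$ be the set of such $z$. For
$\eps=2^{-n}$ let $O^\eps$ be the RCLL optional projection of
$U(\eps)\one_{\{\zeta>t\}}$, and put $\xi^n_t=W(t,2\eps)-O^\eps_t$. For
$x\in[\eps,2\eps]$ and any stopping time $\sigma$,
$$
V(\sigma,x)-E[U(x)|\F_\sigma]\le\xi^n_\sigma .
$$
Fix $\alpha>0$ and let $\sigma_n=\inf\{t:\xi^n_t<\alpha\}$. Since
$\xi^n_T=0$, we have $\xi^n_{\sigma_n}\le\alpha$. Therefore
$$
\int_{(\sigma_n,T]}\eps^{-1}B_z\big((\eps,2\eps)\big)\,d\mu\le\alpha .
$$

By Proposition \ref{opt}\,d), $\xi^n_{t-}\le W(t-,2\eps)-W(t-,0+)$. On
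$\Theta_0$ the right side tends to zero, so $\sigma_n<t$ for large $n$.
Since $R_z\le B_z$, Fatou's lemma gives
$\int_{\Theta_0}\rho_z(0+)\,d\mu\le\alpha$. Thus $\rho_z(0+)=0$ on
$\Theta_0$. The claim follows because $g_z(0+)>-\infty$ and
$\gamma_z(0+)<\infty$.

\emph{Step 5: $\rho_z=0$ on an unbounded gap $(p,\infty)$.} By B2),
$$
\int\Big\{B_z\big((n,2n)\big)+\int_n^{2n}\gamma_z^+\,dx\Big\}d\mu
\le n\big(v(2n)-EU(1)\big)+nEU^+(2n)=o(n^2).
$$
By Fatou's lemma, $\liminf_nn^{-2}\int_n^{2n}g_z^+\,dx=0$ when there is
an unbounded gap. A convex function with this property is nonincreasing.
By Steps 3 and 4, $g_z\le g_z(p+)=\gamma_z(p+)\le\gamma_z$ on the gap.

\emph{Step 6: the equation.} On a bounded gap, convexity of $g_z$ and
Steps 3 and 4 show that $g_z$ lies below the chord of $\gamma_z$.
Together with Steps 1 and 5 this gives
$$
0\le\rho_z\le\I_{W(t-,\cdot)}\gamma_z-\gamma_z .
$$
In particular $\rho_z=0$ where $d\mu^\Lambda/d\mu=0$. Elsewhere put
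$r=\rho/(d\mu^\Lambda/d\mu)$, using a jointly measurable version of
$\rho$. Then (iii) holds. The two sides of (ii) are predictable processes
with the same Dol\'eans measure, so they coincide. Condition (i) was
proved in Proposition \ref{ineq}.

\emph{Step 7: minimality.} Let $Y$ be a solution. By (i), (ii) and
$r\ge0$, the integrand in \eqref{iv} for $Y$ is nonnegative when $w\ge0$.
Let $X\in\X(\sigma,x)$, $A\in\F_\sigma$ and $\eps>0$. Apply Proposition
\ref{IV} on the event $A$ to $X+\eps$ and $X+2\eps$, stopped when $X$
reaches a high level. Since $Y^\circ$ and $U$ are nondecreasing in $x$,
we obtain stopping times $\vartheta_n\ge\sigma$ with
$P(\vartheta_n<T)\to0$ and
$$
E[\one_AY^\circ(\sigma,x+2\eps)]\ge
E\big[\one_A\big(Y^\circ(\vartheta_n,\eps)
+U(X_T+\eps)\one_{\{\sigma<\zeta\le\vartheta_n\}}\big)\big].
$$
By C2), $Y^\circ(\vartheta_n,\eps)\ge
E[U(\eps)\one_{\{\zeta>\vartheta_n\}}|\F_{\vartheta_n}]$, and this lower
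bound tends to zero in $L^1$. Hence
$Y^\circ(\sigma,x+2\eps)\ge E[U(X_T)\one_{\{\zeta>\sigma\}}|\F_\sigma]$.
Let $\eps\to0$ and take the supremum over $X$. This gives
$Y^\circ\ge W$, that is, $Y\ge V$.
\end{proof}

We turn to the forward equation. The field $\theta(t,\cdot)$ is defined
only $u_t$-a.e., so we compare it with a strategy by averaging near the
current wealth.

\begin{thm}\label{strat}
Under the assumptions of Theorem \ref{main}, let $U$ be right-continuous
on $[0,\infty)$. Let $X\in\X(0,x)$, $x>0$, have strategy $\pi$. Take a
probability density $w\in C_c^\infty(0,1)$ and put
$w^\eps_t=w_{[X_t+\eps,X_t+2\eps]}$. Then, in $[0,\infty]$,
\begin{equation}\label{gap}
\begin{split}
v(x)-EU(X_T)=\lim_{\eps\downarrow0}E\Big[&\frac12\int_0^T\!\!\int
w_t^\eps(y)\,|\pi_t-\theta(t,y)|^2_\nu\,u_t(dy)\,dK_t\\
&+\int_0^T\!\!\int w^\eps_t(y)\,r(t,y)\,dy\,d\Lambda_t\Big].
\end{split}
\end{equation}
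In particular, $\pi$ is optimal if and only if the expectations of both
terms tend to zero.
\end{thm}

\begin{proof}
Let $\tau_n$ be the first time at which $X\ge n$. Then
$P(\tau_n<T)\to0$. Apply \eqref{loss} to $X+\eps$ and $X+2\eps$ on
$[0,\tau_n]$. For $y\in[\eps,2\eps]$, Proposition \ref{opt}\,b) gives
$$
|EW(\tau_n,X_{\tau_n}+y)|\le\sup_{X'\in\X(0,x+2\eps)}
E\big[\big(U^+(X'_T)+|U(\eps)|\big)\one_{\{\tau_n<T\}}\big].
$$
This tends to zero by Lemma \ref{ui}. Also
$v(x)=EW(0,x)+E[U(x)\one_{\{\zeta=0\}}]$. So for fixed $\eps$ the
expectation in \eqref{gap} equals
$$
\int_0^1w(s)\big\{v(x+\eps+s\eps)-EU(X_T+\eps+s\eps)\big\}\,ds .
$$
The formula for $v$ shows that $v$ is right-continuous. By monotone
convergence, $EU(X_T+y)\downarrow EU(X_T)$ as $y\downarrow0$. This proves
\eqref{gap}.
\end{proof}

\begin{rem}
Suppose that, $\mu^K$-a.e., $u_t$ has a positive continuous density and
$\theta(t,\cdot)$ is continuous. If $X>0$ is optimal, then \eqref{gap}
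and Fatou's lemma give $|\pi_t-\theta(t,X_t)|_\nu=0$ $\mu^K$-a.e. This is
equation \eqref{fwd}.
\end{rem}

\section{Particular utility functions}

If $U$ is concave, so is $G(t,\cdot)$, and \eqref{ls} forces $r=0$. If
$U$ is arbitrary but $\zeta=T$, then $\Lambda$ is a unit jump at $T$, and
(ii) gives $V(T-,\cdot)=G(T,\cdot)+r(T,\cdot)$ a.e. By \eqref{ls} this
concave function lies between $G(T,\cdot)$ and its concave envelope, so
it is that envelope. In this case the reflection is the familiar
concavification of the terminal condition. The first example shows what
happens otherwise.

\emph{Reaching a goal.}

\begin{thm}\label{sharp}
Let $S$ be continuous with an equivalent local martingale measure $Q$,
and put $Z=dQ/dP$.

{\rm a)} For $U(x)=Z\one_{\{x\ge1\}}$ the upper bound in \eqref{ls} is an
equality, and $r(t,x)=xG(t,1)>0$ for $0<x<1$,
$\mu^\Lambda\otimes dx$-a.e.

{\rm b)} Suppose $\zeta>0$ a.s. The reflection term of the value function
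vanishes on $[0,\zeta)$ for every $U$ satisfying {\rm B1)} and {\rm B2)}
if and only if $\zeta$ is a predictable stopping time.
\end{thm}

\begin{proof}
a) Put $\chi_t=E[Z\one_{\{\zeta>t\}}|\F_t]$. Clearly $W\ge0$, and
$W(t,x)=\chi_t$ for $x\ge1$. By concavity $W(t,x)\ge\chi_t(x\wedge1)$.
Any $X\in\X(t,x)$ is a $Q$-supermartingale with $X_T=x$ on
$\{\zeta\le t\}$, so $E[ZX_T\one_{\{\zeta>t\}}|\F_t]\le x\chi_t$. Hence
$W(t,x)=\chi_t(x\wedge1)$, and $V(t,x)=x\chi_t$ for $x<1$.

The process $\chi+\int G(s,1)\,d\Lambda_s$ is a martingale, and $u_t$
vanishes on $(0,1)$. So (ii) gives $r(t,x)=xG(t,1)$ there. Since $Z>0$,
we have $G(t,1)>0$ $\mu^\Lambda$-a.e. Then \eqref{ls} excludes
$\chi_{t-}=0$, so the gaps are $(0,1)$ and $(1,\infty)$. As
$G(t,x)=G(t,1)\one_{\{x\ge1\}}$, the bound is attained.

b) If $\zeta$ is predictable, then $\Lambda_t=\one_{\{\zeta\le t\}}$, and
there is no reflection before $\zeta$. Conversely, suppose that the
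reflection in a) vanishes on $[0,\zeta)$. Then $\Lambda_{\zeta-}=0$.
Since $\Lambda$ is carried by $(0,\zeta]$, it consists of at most one
jump, at $\zeta$. Moreover
$P(\Delta\Lambda_\zeta=0)=E\int\one_{\{\Delta\Lambda=0\}}d\Lambda=0$. So
the graph of $\zeta$ is the predictable set $\{\Delta\Lambda>0\}$.
\end{proof}

In the next two examples $S$ is a Brownian motion started at zero, with
its own filtration. Thus $\zeta=T$ and $\lambda=0$.

\emph{A utility with two kinks: solutions need not be unique.} Let
$H^j=H^j_0+\int h^j\,dS$, $j=1,2$, be bounded positive martingales with
$H^1_0<H^2_0$ and $P(H^1_T>H^2_T)>0$. Put
$$
Y(t,x)=x\wedge H^1_t+x\wedge H^2_t,\qquad U=Y(T,\cdot).
$$
It\^o's formula gives
$$
u_t=\sum_j\delta_{H^j_t},\qquad \psi_t=\sum_jh^j_t\,\delta_{H^j_t},\qquad
dB_t(f)=\frac12\sum_jf(H^j_t)(h^j_t)^2dt .
$$
Since $h^1=h^2$ a.e.\ on $\{H^1=H^2\}$, the field $Y$ is a solution with
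$\theta(t,H^j_t)=h^j_t$ and $r=0$. But $U(y)\le y+H^1_T\wedge H^2_T$. So
at $x=H^1_0$ we have $v(x)\le x+E(H^1_T\wedge H^2_T)<2x=Y(0,x)$.

\emph{Linear utility: finiteness of $v$ is not enough.} Let
$A_t=\{\min_{s\le t}S_s>-1\}$ and $U(x)=x\one_{A_T}$. On $A_t$ the claim
$x\one_{A_T}/P(A_T|\F_t)$ can be replicated from $x$. Hence
$V(t,x)=x\one_{A_t}$ and $v(x)=x$. The process $V(\cdot,x)$ is
predictable, decreasing, and not constant on $[0,T)$. On this interval
$u=0$ and $\Lambda=0$, so (ii) fails.

\section{A diffusion market with a random horizon}

Let $\mathsf B$ be a Brownian motion and $\vartheta$ an independent
exponential time with parameter $\alpha$. Take the filtration generated
by $\mathsf B$ and $\one_{\{\vartheta\le t\}}$, and let
$$
dS_t=\one_{\{t\le\vartheta\}}S_t\,(c\,dt+d\mathsf B_t),\qquad S_0=1,
$$
with a constant $c$. Let $U$ be deterministic, nondecreasing, finite on
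$(0,\infty)$, and at most $C(1+x^p)$ for some $p\in(0,1)$. Then B1) and
B2) hold. This is the problem of \cite{DNS} with an exponential horizon
in place of a discrete one.

Here $\zeta=\vartheta\wedge T$ and $G(t,x)=U(x+)$. On $[0,T)$ we have
$d\Lambda_t=\alpha\one_{\{t\le\vartheta\}}dt$. By independence of
increments and lack of memory, $W(t,x)=\one_{\{t<\zeta\}}h(t,x)$ with a
deterministic function $h$. A deterministic semimartingale has finite
variation, so $\vp=0$. Condition (i) becomes
$(c/S_t)h_x\,dx=\theta\,u_t$.

Suppose $c\ne0$. Then for almost all $t<T$ the slope $h_x$ vanishes on
every gap. Since $h(t,\cdot)$ is concave and nondecreasing, it has no
bounded gaps, and so $r=0$ before $T$. Theorem \ref{main} gives, in the
sense of distributions on $(0,T)\times(0,\infty)$,
$$
h_t+\frac{c^2}2\,\frac{h_x^2}{|h_{xx}|}+\alpha(U-h)=0 .
$$
Here $h_{xx}$ is the absolutely continuous part of the second derivative,
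and $0/0=0$. Thus the source term contains $U$ itself, not its concave
envelope.

If $c=0$ and $U=\one_{\{x\ge1\}}$, we can take $Q=P$ in Theorem
\ref{sharp}. The reflection term is then $\alpha x(t\wedge\vartheta)$ for
$x<1$ and $t<T$, so it acts during the whole trading period.

\appendix
\section{}

Here we prove the properties of the value function used above, under B1)
and B2). The first lemma follows an argument of Kramkov and Schachermayer
\cite{KS2}, which needs only monotonicity of $U$.

\begin{lem}\label{ui}
For each $x>0$ the family $\{U^+(X_T):X\in\X(0,x)\}$ is uniformly
integrable.
\end{lem}

\begin{proof}
The family is bounded in $L^1$ by $v(x+1)+EU^-(1)$. If it is not
uniformly integrable, there are $\alpha>0$, $X^n\in\X(0,x)$ and disjoint
events $A_n$ with $E[U^+(X^n_T)\one_{A_n}]\ge\alpha$. The wealth process
$1+\sum_{n\le N}X^n$ then shows that $v(Nx+1)\ge N\alpha-EU^-(1)$. This
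contradicts B2).
\end{proof}

Define $V(\sigma,x)$ and $W(\sigma,x)$ for stopping times $\sigma$ by
\eqref{val} and \eqref{W}. Strategies can be pasted along events of
$\F_\sigma$. So the families of conditional expectations are directed
upwards, and expectation commutes with the essential supremum. Both
variables are integrable, and it is enough to use wealth processes whose
payoff is integrable. Since $X_T=x$ on $\{\zeta\le\sigma\}$, we have
$V(\sigma,x)=W(\sigma,x)+V^\dagger(\sigma,x)$.

\begin{lem}\label{cav}
For each stopping time $\sigma$, the field $W(\sigma,\cdot)$ has a
concave nondecreasing version on $(0,\infty)$.
\end{lem}

\begin{proof}
Let $0<x_1<x_2$, $0<s<1$, $x=(1-s)x_1+sx_2$ and $\eps>0$. We first show
that
\begin{equation}\label{mid}
W(\sigma,x+\eps)\ge(1-s)W(\sigma,x_1)+sW(\sigma,x_2).
\end{equation}
The idea is to place a fast, nearly fair bet as soon as prices move.

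Choose a predictable process $e$, with values among the coordinate
vectors, such that $|e|_\nu^2\ge1/d$ $\mu^K$-a.e. Put
$N=\int_\sigma^\cdot e\,dS$ and $\tau=\inf\{t>\sigma:K_t>K_\sigma\}$. Let
$\tau_n$ be the exit time of $x+nN$ from $(x_1,x_2)$, and put
$\xi_n=nN_{\tau_n}$.

Prices are constant on $[\sigma,\tau]$. On $\{\zeta\le\sigma\}$ we have
$\tau_n=\tau=T$ and $\xi_n=0$. On $\{\zeta>\sigma\}$ we have $\tau<T$,
and $N$ is not constant on any interval $[\tau,\tau+h]$. So there
$\tau_n\downarrow\tau$, and $x+\xi_n\in\{x_1,x_2\}$ for large $n$.

The $\xi_n$ are uniformly bounded, and $E^Q[\xi_n|\F_\tau]=0$. For
$\eta\in L^1(Q)$, right-continuity of the filtration gives
$$
E^Q[\xi_n\eta]
=E^Q\big[\xi_n\big(E^Q[\eta|\F_{\tau_n}]-E^Q[\eta|\F_\tau]\big)\big]\to0 .
$$
So $\xi_n\to0$ in the weak$^*$ topology of $L^\infty$, which is the same
under $P$ and $Q$.

Take $X^j\in\X(\sigma,x_j)$ with $U(X^j_T)\one_{\{\zeta>\sigma\}}$
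integrable, and put
$$
A^j_n=\{x+\xi_n=x_j,\ X^j_{\tau_n}\le x_j+\eps\},\qquad j=1,2.
$$
Since $X^j_{\tau_n}\to x_j$, almost surely
$$
\one_{A^1_n}+\one_{A^2_n}\to\one_{\{\zeta>\sigma\}},\qquad
\xi_n-\sum_j(x_j-x)\one_{A^j_n}\to0 .
$$
Hence $\one_{A^1_n}$ and $\one_{A_n^2}$ converge weakly$^*$ to
$(1-s)\one_{\{\zeta>\sigma\}}$ and $s\one_{\{\zeta>\sigma\}}$.

Now start from $x+\eps$ and hold $ne$ until $\tau_n$. Afterwards use the
strategy of $X^j$ on $A^j_n$, and stop trading elsewhere. The terminal
wealth is at least $X^j_T$ on $A^j_n$ and at least $x_1$ elsewhere.
Letting $n\to\infty$, we get for every $A\in\F_\sigma$
$$
E[\one_AW(\sigma,x+\eps)]\ge
E\big[\one_{A\cap\{\zeta>\sigma\}}\big((1-s)U(X^1_T)+sU(X^2_T)\big)\big].
$$
This proves \eqref{mid}.

Put $\bar W(x)=\inf\{W(\sigma,y):y>x,\ y\text{ rational}\}$. By
\eqref{mid} and monotonicity, $\bar W$ is a.s.\ finite and concave, hence
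continuous. Since $\bar W(y)\le W(\sigma,x)\le\bar W(x)$ for $y<x$, it is
a version of $W(\sigma,\cdot)$.
\end{proof}

\begin{prop}[Optimality principle]\label{opt}
{\rm a)} $V$ has a version of class $\V$, with $V^\circ=W$, which agrees
with the essential suprema at all stopping times. The processes
$V(\cdot,x)$ and $W(\cdot,x)$ are of class $D$.

{\rm b)} If $\eta$ is $\F_\sigma$-measurable with values in a compact
subset of $(0,\infty)$, then
$$
W(\sigma,\eta)=\esssup_{X\in\X(\sigma,\eta)}
E[U(X_T)\one_{\{\zeta>\sigma\}}|\F_\sigma].
$$

{\rm c)} $\ell(X;\sigma,\tau)\ge0$ for every confined wealth process. For
all $\sigma$, $x>0$ and $\eps>0$ there is $X\in\X(\sigma,x)$ such that
$\ell(X;\sigma,\tau)\le\eps$ whenever $X$ is confined on $[\sigma,\tau]$.

{\rm d)} For $y>0$ let $O^y$ be the RCLL optional projection of
$U(y)\one_{\{\zeta>t\}}$. Almost surely $W(t-,0+)\le O^y_{t-}$ for all
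$t\in(0,T]$.
\end{prop}

\begin{proof}
a) The investor may refrain from trading on $[\sigma,\tau]$. Hence
$E[V(\tau,x)|\F_\sigma]\le V(\sigma,x)$.

Let $\sigma_n\downarrow\sigma$, and let $X\in\X(\sigma,x-\eps)$ have an
integrable payoff. Starting from $x$ at $\sigma_n$, use the strategy of
$X$ on $\{X_{\sigma_n}\le x\}$, and do not trade elsewhere. This gives
$\liminf EW(\sigma_n,x)\ge EW(\sigma,x-\eps)$. By Lemma \ref{cav} we may
let $\eps\to0$. It follows that $EV(\sigma_n,x)\to EV(\sigma,x)$.

So $V(\cdot,x)$ has an RCLL version. It agrees with $V(\sigma,x)$ when
$\sigma$ takes finitely many values. Approximation from above, with the
supermartingale inequality and the convergence just proved, extends this
to all $\sigma$. By Lemma \ref{cav} and right-continuity,
$W=V-V^\dagger$ is a.s.\ concave and nondecreasing in rational $x$, for
all $t$ at once. Its continuous extension in $x$ satisfies C1).

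For $A\in\F_\sigma$ we have
$$
E[\one_AU(x)]\le E[\one_AV(\sigma,x)]
\le\sup_{X\in\X(0,x)}E[\one_AU^+(X_T)].
$$
By Lemma \ref{ui}, $V(\cdot,x)$ is of class $D$. Hence so is
$W(\cdot,x)$.

b) For $\eta$ with finitely many values this follows by pasting. Both
sides are nondecreasing in $\eta$. Approximate $\eta$ from above and from
below, and use the continuity of $W(\sigma,\cdot)$.

c) If $X$ is a nonnegative wealth process on $[\sigma,T]$, then
$$
U(X_T)\one_{\{\zeta>\sigma\}}
=U(X_\zeta)\one_{\{\sigma<\zeta\le\tau\}}+U(X_T)\one_{\{\zeta>\tau\}}.
$$
Let $X$ be confined on $[\sigma,\tau]$. Taking the supremum over all its
continuations after $\tau$ and using b), we get
$\ell(X;\sigma,\tau)\ge0$. For $X\in\X(\sigma,x)$, the same identity and
b) give
$$
\ell(X;\sigma,\tau)\le EW(\sigma,x)-E[U(X_T)\one_{\{\zeta>\sigma\}}].
$$
The right side does not depend on $\tau$, and is at most $\eps$ for a
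suitable $X$.

d) Put $c(x)=\sup_{X\in\X(0,x)}E(U(X_T)-U(y))^+$. Since
$Q(X_T>y)\le x/y$, Lemma \ref{ui} gives $c(x)\to0$ as $x\downarrow0$. For
every stopping time $\sigma$ we have
$E(W(\sigma,x)-O^y_\sigma)^+\le c(x)$. Hence
$$
P\Big(\sup_t\big(W(t,x)-O^y_t\big)>\alpha\Big)\le c(x)/\alpha,
\qquad\alpha>0.
$$
The supremum is monotone in $x$, so its limit as $x\downarrow0$ is a.s.\
nonpositive. Taking left limits in $t$ completes the proof.
\end{proof}

\end{document}
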